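# Optimal Recovery Maps can be Chosen Multiplicative, and Gaussian for Gaussian States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berta and Tomamichel [IEEE Trans. Inf. Theory 62(4):1758, 2016] proved multiplicativity of the fidelity of recovery (FoR), the largest fidelity with $\rho_{AB}$ that a channel from $C$ to $B$ can reach from $\sigma_{AC}$. We show that the optimal channel itself can be made multiplicative. One rule selects an optimal channel on the relevant support, commutes with local unitaries, and sends tensor products to tensor products. It applies whenever the FoR is nonzero and $\operatorname{tr}\rho_B^{1/4}$ and $\operatorname{tr}\sigma_C^{1/4}$ are finite. We deduce that for all Gaussian states of finitely many bosonic or fermionic modes, the FoR is attained by a Gaussian channel and the optimizer of the conditional min-entropy is Gaussian. For Gaussian states of $n$ fermionic modes, the FoR can then be computed to relative error $\varepsilon$ with $\mathrm{poly}(n,1/\varepsilon)$ exact operations on matrices of size $O(n)$. For qubit stabilizer states we find a closed formula, attained by a Clifford channel.

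## I. Introduction

The generalized fidelity of recovery (FoR) of two states $\rho_{AB}$ and $\sigma_{AC}$ is

$$F(\rho\|\sigma):=\sup_{\Gamma_{C\to B}}F\big(\rho_{AB},\Gamma(\sigma_{AC})\big),\tag{1}$$

where $\Gamma$ ranges over quantum channels and $F(\rho,\omega):=\|\sqrt\rho\sqrt\omega\|_1^2$. Berta and Tomamichel [1] introduced it as an extension of the quantity $F(A;B|C)_\rho=F(\rho_{ABC}\|\rho_{BC})$ of Seshadreesan and Wilde [2], which appears in the Fawzi–Renner bound $I(A:B|C)_\rho\ge-\log F(A;B|C)_\rho$ [3]. Their main result is

$$F(\rho_1\otimes\rho_2\|\sigma_1\otimes\sigma_2)=F(\rho_1\|\sigma_1)\,F(\rho_2\|\sigma_2).\tag{2}$$

Thus, once a factorization of the states is given, some optimal channel respects it.

The Petz recovery map has a stronger property, part of the functoriality discussed by Li and Winter [4]. It is given by one basis-independent formula, and so it respects all factorizations and all local symmetries simultaneously. However, it is not optimal in general [5]. We ask whether an *optimal* map can have this property. Equation (2) does not decide the question. A pair of states can factorize in a continuum of incompatible ways, and averaging an optimal channel over symmetries can destroy its product form.

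We show that the answer is yes. The FoR has a dual program with a unique optimal state $Y_C$ (Section II). Among all optimal channels we select the one, $\mathcal R_{\rho,\sigma}$, with the largest entropy exchange on $Y_C$. It is covariant under local unitaries and satisfies

$$\mathcal R_{\rho_1\otimes\rho_2,\,\sigma_1\otimes\sigma_2}=\mathcal R_{\rho_1,\sigma_1}\otimes\mathcal R_{\rho_2,\sigma_2}\tag{3}$$

(Section III). Like the Petz map, it is defined on a support, which is that of $\sigma_C$ when $\rho_A=\sigma_A$. We assume that the FoR is nonzero and, in infinite dimensions, that $\operatorname{tr}\rho_B^{1/4}$ and $\operatorname{tr}\sigma_C^{1/4}$ are finite.

Copies of a Gaussian state factorize in many ways, and (3) then forces $\mathcal R_{\rho,\sigma}$ to be Gaussian. Hence, for arbitrary Gaussian states of finitely many bosonic or fermionic modes,

$$F(\rho\|\sigma)=\max_{\Gamma\ \text{Gaussian}}F\big(\rho_{AB},\Gamma(\sigma_{AC})\big)\tag{4}$$

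(Section IV). Finally, the semi-definite program (SDP) of [1] has size exponential in the number of fermionic modes or qubits. We replace it by a polynomial procedure for fermionic Gaussian states, and by a closed formula for qubit stabilizer states (Section V).

The closest earlier results to (4) are of two kinds. The Petz map of Gaussian data is known to be Gaussian, for bosons [6] and for fermions [7], but this says nothing about the optimum. Gaussian channels are also known to be optimal for cloning, amplifying or purifying particular ensembles of displaced thermal states [8]. We are not aware of such a result for general multimode pairs.

The usual method, which replaces a state by the Gaussian state with the same moments [9], does not give (4). For example, $(1-p)|0\rangle\langle0|+p|N\rangle\langle N|$ has fidelity $1-p$ with the vacuum, and its replacement has fidelity $1/(1+pN)$. Our route is instead related to the rotation arguments of Lieb and of Geng and Nair [10].

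## II. Fidelity of Recovery as a Factorization Problem

All Hilbert spaces are separable. We omit identity operators and use the same letter for a unit vector and its state. Fix purifications $\phi_{ABR}$ of $\rho_{AB}$ and $\psi_{ACD}$ of $\sigma_{AC}$, and set

$$f:=\sqrt{F(\rho\|\sigma)},\qquad C_0:=\operatorname{supp}\operatorname{tr}_A[\rho_A\sigma_{AC}].$$

For bounded operators $U:C\to EB$ and $V:R\to ED$, both $U\psi$ and $V\phi$ lie in $EABD$. If $U$ is a Stinespring isometry of $\Gamma$, Uhlmann's theorem gives
$$\sqrt{F(\rho,\Gamma(\sigma))}=\max_{\|V\|\le1}|\langle V\phi|U\psi\rangle|.$$
By adding orthogonal summands to $E$, we can complete contractions to isometries without changing their overlap. Therefore

$$f=\sup\big\{|\langle V\phi|U\psi\rangle|:\ \|U\|\le1,\ \|V\|\le1\big\},\tag{5}$$

where $E$ is arbitrary. In particular, $f=0$ exactly when $\operatorname{tr}[\rho_A\sigma_A]=0$. In that case every channel is optimal.

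**Lemma 1.** *The supremum in (1) is attained. Moreover, $f$ is the smallest $\lambda\ge0$ for which there are states $Y_C$ and $Z_R$ with*

$$|\langle L\phi|K\psi\rangle|^2\le\lambda^2\operatorname{tr}[KYK^\dagger]\operatorname{tr}[LZL^\dagger]\tag{6}$$

*for all bounded $K:C\to B$ and $L:R\to D$.*

We call such a pair $(Y,Z)$ with $\lambda=f$ a *certificate*. The second claim is an instance of the known duality for the Haagerup norm [11]. That norm has been used for rank-one quantum games [12], and George, Berta and Tomamichel have expressed the FoR through it [13]. We include a proof because we need attainment in infinite dimensions.

*Proof.* Consider the weak-* compact set of trace-class operators $\omega_{ABD}\ge0$ with $\omega_{AD}\le\psi_{AD}$. It contains every $\Gamma(\psi)$. Conversely, each member is dominated by $\omega+(\psi_{AD}-\omega_{AD})\otimes\rho_B$. This is an extension of $\psi_{AD}$, and hence equals some $\Gamma(\psi)$.

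Since $\omega_D\le\psi_D$, the series defining a matrix element of $\omega_{AB}$ converges uniformly on this set. These matrix elements are thus weak-* continuous. Approximating $\sqrt\rho$ by finite-rank operators in Hilbert–Schmidt norm shows that $\|\sqrt{\omega_{AB}}\sqrt\rho\|_1$ is continuous as well. So it attains its maximum.

If (6) holds, expand $U=\sum_e|e\rangle\otimes K_e$ and $V=\sum_e|e\rangle\otimes L_e$ in (5). The Cauchy–Schwarz inequality gives $f\le\lambda$.

To find a certificate, let $\mathcal Q$ be the weak-* compact convex set of pairs $(Y,Z)$ of positive operators, each of trace at most one. For finite-rank $U$ and $V$, put
$$h_{U,V}(Y,Z):=f\operatorname{tr}[UYU^\dagger]+f\operatorname{tr}[VZV^\dagger]-2\operatorname{Re}\langle V\phi|U\psi\rangle .$$
These functions are affine and continuous on $\mathcal Q$. They form a convex cone, since we may take direct sums of environments. By (5),
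$$\max_{\mathcal Q}h_{U,V}\ge f\big(\|U\|-\|V\|\big)^2\ge0.$$
The minimax theorem therefore gives one pair $(Y,Z)$ at which all of them are non-negative.

Take $E$ one-dimensional and optimize the relative scale and phase of $K$ and $L$. This gives (6) with $\lambda=f$ for finite-rank operators, and strong limits give it for bounded ones. Finally, increasing $Y$ and $Z$ to trace one preserves (6). ∎

Let $\theta_{CC'}$ and $\zeta_{RR'}$ purify $Y$ and $Z$. The two traces in (6) are $\|K\theta\|^2$ and $\|L\zeta\|^2$. Thus (6) is equivalent to the existence of a contraction $M:BC'\to DR'$ with

$$\langle V\phi|U\psi\rangle=\lambda\,\langle V\zeta|M|U\theta\rangle\quad\text{for all bounded }U,V.\tag{7}$$

Indeed, for one-dimensional $E$ this is the representation of a bounded sesquilinear form. The general case follows by summing over a basis of $E$.

**Lemma 2.** *Let $f>0$, let $(Y,Z)$ be a certificate, and let $M$ be any contraction satisfying (7) with $\lambda=f$.*

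*(i) A channel $\Gamma$ is optimal if and only if $\tau_{BC'}=\Gamma(\theta)$ satisfies $\operatorname{tr}_D[M\tau M^\dagger]=\zeta_{R'}$.*

*(ii) The state $Y$ is uniquely determined by $(\rho,\sigma)$, and its support is $C_0$.*

*(iii) For optimal $\Gamma$ and unit vectors $b\in B$ and $c\in C$,*
$$f\langle b|\Gamma(Y)|b\rangle\le\sqrt{\langle b|\rho_B|b\rangle},\qquad f\langle c|Y|c\rangle\le\sqrt{\langle c|\sigma_C|c\rangle}.$$

The state $Y$ plays the role of the Lagrange operator in state discrimination [14].

*Proof.* Let $\Gamma$ be optimal. Choose a Stinespring isometry $U$ and an isometry $V$ with $\langle V\phi|U\psi\rangle=f$. Then $\langle V\zeta|M|U\theta\rangle=1$. Since $M$ is a contraction,

$$MU\theta=V\zeta,\qquad M^\dagger V\zeta=U\theta.\tag{8}$$

The first identity gives the condition in (i). Conversely, suppose that a channel with Stinespring isometry $U$ satisfies this condition. Then $MU\theta$ purifies $\zeta_{R'}$, so it equals $V\zeta$ for some contraction $V$. By (7) we have $\langle V\phi|U\psi\rangle=f$, and the channel is optimal.

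For the other claims, fix optimal isometries $U$ and $V$. By (7) and the second identity in (8),

$$\langle V\phi|\tilde U\psi\rangle=f\langle U\theta|\tilde U\theta\rangle\quad\text{for all bounded }\tilde U:C\to EB.\tag{9}$$

For $\tilde U=UX_C$ this reads

$$f\operatorname{tr}[YX]=\langle V\phi|UX\psi\rangle.\tag{10}$$

The right-hand side does not involve the certificate, so $Y$ is unique. Isometries on $R$ and $D$ carry certificates to certificates with the same $Y$. Hence $Y$ does not depend on the purifications either.

A vector $c$ is orthogonal to $C_0$ exactly when $\rho_A\langle c|\psi\rangle=0$. This in turn holds exactly when $\langle L\phi|K\psi\rangle=0$ for all $L$ and all $K$ of the form $|b\rangle\langle c|$. By (6), the last condition follows from $Yc=0$. By (10) with $X=|c\rangle\langle c|$, it also implies $Yc=0$. This proves (ii).

For (iii), insert $\tilde U=|b\rangle\langle b|U$ and $\tilde U=U|c\rangle\langle c|$ into (9) and apply the Cauchy–Schwarz inequality. In the first case we use that $V\phi$ has marginal $\rho_B$. ∎

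In finite dimensions Lemma 1 has a matrix form. Let $\Omega$ denote unnormalized maximally entangled vectors. Write $\psi=S\,\Omega_{CC'}$ and $\phi=S'\,\Omega_{RR'}$, with $S:C'\to AD$ and $S':R'\to AB$. The operator $T:=S'^\dagger S:BC'\to DR'$ satisfies $\langle L\phi|K\psi\rangle=\langle L\Omega|T|K\Omega\rangle$. Moving $Y$ and $Z$ across $\Omega$, and approximating them by invertible operators, we obtain

$$F(\rho\|\sigma)=\inf_{Y_{C'},\,Z_{R'}>0}\ \operatorname{tr}Y\cdot\operatorname{tr}Z\cdot\big\|Z^{-1/2}\,T\,Y^{-1/2}\big\|^2.\tag{11}$$

## III. An Optimal Recovery Map that is Multiplicative

We write $Y_{\rho,\sigma}$ for the state in Lemma 2(ii), $\theta$ for a purification of it, and $H$ for the von Neumann entropy.

**Definition 3.** *A pair $(\rho_{AB},\sigma_{AC})$ is admissible if $F(\rho\|\sigma)>0$, $\operatorname{tr}\rho_B^{1/4}<\infty$ and $\operatorname{tr}\sigma_C^{1/4}<\infty$.*

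Tensor products of admissible pairs are admissible.

**Theorem 4.** *Let $(\rho,\sigma)$ be admissible. Among the restrictions of optimal channels to $C_0$, exactly one maximizes the entropy exchange $H(\Gamma(\theta))$. This channel $\mathcal R_{\rho,\sigma}:C_0\to B$ has the following properties.*

*(a) Every channel from $C$ to $B$ that extends $\mathcal R_{\rho,\sigma}$ is optimal.*

*(b) If $\rho'=(\mathcal U_A\otimes\mathcal U_B)(\rho)$ and $\sigma'=(\mathcal U_A\otimes\mathcal U_C)(\sigma)$ for unitary channels $\mathcal U_A,\mathcal U_B,\mathcal U_C$, then*
$$Y_{\rho',\sigma'}=\mathcal U_C(Y_{\rho,\sigma}),\qquad \mathcal R_{\rho',\sigma'}=\mathcal U_B\circ\mathcal R_{\rho,\sigma}\circ\mathcal U_C^{-1}.$$

*(c) For any two admissible pairs, $Y_{\rho_1\otimes\rho_2,\sigma_1\otimes\sigma_2}=Y_{\rho_1,\sigma_1}\otimes Y_{\rho_2,\sigma_2}$ and (3) holds.*

We use the following standard fact [15]. Let $G\ge0$ satisfy $\operatorname{tr}e^{-\beta G}<\infty$ for all $\beta>0$. Then each set of states $\{\tau:\operatorname{tr}[\tau G]\le\text{const}\}$ is compact in trace norm, and $H$ is finite and continuous on it.

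*Proof.* The assignment $\Gamma\mapsto\Gamma(\theta)$ is a bijection between channels $C_0\to B$ and extensions $\tau_{BC'}$ of $\theta_{C'}$. By Lemma 2(i), optimality depends only on the restriction to $C_0$, which will give (a). The optimal channels correspond to the non-empty closed convex set

$$\mathcal O:=\big\{\tau_{BC'}\ge0:\ \tau_{C'}=\theta_{C'},\ \operatorname{tr}_D[M\tau M^\dagger]=\zeta_{R'}\big\}.\tag{12}$$

Identify the support of $\theta_{C'}$ with $C_0$ in such a way that $\theta_{C'}=Y$. Apply Lemma 2(iii) to eigenbases of $\rho_B$ and $\sigma_C$. It shows that every $\tau\in\mathcal O$ lives on $\operatorname{supp}\rho_B\otimes\operatorname{supp}\sigma_C$. On that space, $G:=\rho_B^{-1/4}+\sigma_C^{-1/4}$ satisfies
$$\operatorname{tr}[\tau G]\le\frac{\operatorname{tr}\rho_B^{1/4}+\operatorname{tr}\sigma_C^{1/4}}{f},\qquad \operatorname{tr}e^{-\beta G}\le\frac{\operatorname{tr}\rho_B^{1/4}\,\operatorname{tr}\sigma_C^{1/4}}{\beta^2},$$
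where the second bound uses $e^{-x}\le1/x$. Hence $H$ attains its maximum on $\mathcal O$. By strict concavity it does so at a unique point $\tau^*$, which defines $\mathcal R_{\rho,\sigma}$.

Local unitaries carry certificates to certificates and optimal channels to optimal channels. They also preserve the entropy exchange, which is independent of the choice of $\theta$. So (b) follows from uniqueness.

For (c), label the objects of the two pairs by $1$ and $2$. We have

$$\langle L(\phi_1\otimes\phi_2)|K(\psi_1\otimes\psi_2)\rangle=f_1f_2\,\langle L(\zeta_1\otimes\zeta_2)|M_1\otimes M_2|K(\theta_1\otimes\theta_2)\rangle.\tag{13}$$

For product operators $K$ and $L$, this is the product of two instances of (7). It extends to all bounded $K$ and $L$ by linearity and strong limits.

By Lemma 1, the product pair therefore has $f\le f_1f_2$. Product channels give equality, which recovers (2). Thus $(Y_1\otimes Y_2,Z_1\otimes Z_2)$ is a certificate for the product pair, and Lemma 2(ii) gives the first claim in (c). We may also use $M_1\otimes M_2$ in (12) to describe the optimal set $\mathcal O_{12}$ of the product pair.

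We claim that the marginals of any $\tau\in\mathcal O_{12}$ lie in $\mathcal O_1$ and $\mathcal O_2$. Taking the trace of the last condition in (12) gives
$$\operatorname{tr}\big[\tau\,(M_1^\dagger M_1\otimes M_2^\dagger M_2)\big]=1.$$
Both factors lie between $0$ and $1$, so $M_2^\dagger M_2$ acts as the identity on the support of $\tau$. Consequently,
$$\operatorname{tr}_{D_2R_2'}\big[(M_1\otimes M_2)\,\tau\,(M_1\otimes M_2)^\dagger\big]=M_1\tau_1M_1^\dagger,\qquad \tau_1:=\tau_{B_1C_1'}.$$
The left-hand side has marginal $(\zeta_1)_{R_1'}$, and $\tau_1$ has marginal $(\theta_1)_{C_1'}$. Hence $\tau_1\in\mathcal O_1$, and likewise $\tau_2\in\mathcal O_2$.

Subadditivity of the entropy now gives
$$H(\tau)\le H(\tau_1)+H(\tau_2)\le H(\tau_1^*\otimes\tau_2^*).$$
Since $\tau_1^*\otimes\tau_2^*$ belongs to $\mathcal O_{12}$, it is the unique maximizer. This is (3). ∎

Fermionic systems compose with signs, so they need a separate check. We use the usual conventions.

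- Every system is $\mathbb Z_2$-graded by parity. States commute with parity, and purifications are even vectors.
- Systems are reordered by $x\otimes y\mapsto(-1)^{|x||y|}y\otimes x$, where $|x|$ is the parity of $x$.
- A channel is an even isometry into the output and a graded environment, followed by discarding the environment. Channels are equal if they agree in the presence of every reference system.

**Lemma 5.** *Lemmas 1 and 2, formula (11) and Theorem 4 hold for graded systems. Here $K$, $L$, $b$ and $c$ have definite parity, and all other operators are even.*

*Proof.* Reorderings commute with even operators on the factors, and iterated marginals do not depend on the ordering. So the steps involving only even operators are unchanged. In Uhlmann's theorem we may replace $V$ by its even part, which is a contraction with the same overlap.

It remains to check the steps involving $K$ and $L$. Define $K\psi$ by moving $C$ to the front and applying $K\otimes1$, and similarly for the other vectors. With $E$ in front, even operators expand without signs as $U=\sum_e|e\rangle\otimes K_e$ and $V=\sum_e|e\rangle\otimes L_e$, where $|K_e|=|L_e|=|e|$.

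One-dimensional environments of either parity give (6) for $|K|=|L|$. For $|K|\ne|L|$ the overlap vanishes. Hence $M$ can be chosen even, and (7) holds. In the argument for the support of $Y$, overlaps with rank-one $K$ and $L$ change only by an overall sign.

For (13) we use the graded products
$$(K_1\hat\otimes K_2)(x\otimes y):=(-1)^{|K_2||x|}K_1x\otimes K_2y,$$
which include all matrix units up to sign. Consider terms $c_j\otimes n_j$ of $\psi_j$, with $c_j\in C_j$ and $n_j\in A_jD_j$ of definite parity. Moving $c_2$ past $n_1$, applying $K_1\hat\otimes K_2$, and moving back produces a sign with exponent
$$|n_1||c_2|+|K_2||c_1|+|n_1|\big(|c_2|+|K_2|\big)\equiv|K_2|\big(|c_1|+|n_1|\big)\equiv0\pmod 2,$$
because $\psi_1$ is even. Thus $(K_1\hat\otimes K_2)(\psi_1\otimes\psi_2)=K_1\psi_1\otimes K_2\psi_2$. The same holds for $\phi$, $\theta$ and $\zeta$, and (13) follows as before. ∎

## IV. Gaussian Recovery is Optimal for Gaussian States

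In this section every system consists of finitely many modes, either all bosonic or all fermionic. A Gaussian channel appends vacuum modes, applies a Gaussian unitary (an even one for fermions), and discards modes. We use two consequences of the normal forms of Gaussian states [16].

- **(G1)** A Gaussian state $\gamma$ has a Gaussian purification, and $\operatorname{tr}\gamma^{1/4}<\infty$. For fermions, the purification can be made even by adding an occupied mode.
- **(G2)** Two Gaussian purifications of the same state are related, after padding with vacuum modes, by a Gaussian unitary on the purifying modes. For fermions, this unitary is even when both vectors are.

Let $O$ be the $4\times4$ matrix with entries $O_{ij}=\frac12-\delta_{ij}$. It is orthogonal and fixes $(1,1,1,1)$. On four copies of a system, let $W$ be the number-preserving Gaussian unitary that mixes the four copies of each mode according to $O$. It acts mode by mode, so $W_{AB}=W_A\otimes W_B$.

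The next lemma is a variant of known characterizations of Gaussian states [17].

**Lemma 6.** *A state $\gamma$ is Gaussian if and only if $W\gamma^{\otimes4}W^\dagger=\gamma^{\otimes4}$.*

*Proof.* If $\gamma$ is Gaussian, then $W$ preserves the mean and the covariance matrix of $\gamma^{\otimes4}$, and hence the state.

For the converse, consider bosons first. Measure the same arbitrary quadrature on the four copies, obtaining independent random variables $q_1,\dots,q_4$. By invariance, $(Oq)_1$ and $(Oq)_2$ are independent. The Darmois–Skitovich theorem [18] states that if two linear forms in independent variables are independent, then every variable occurring in both is normal. So every quadrature has a normal distribution in $\gamma$, and $\gamma$ is Gaussian.

For fermions, let $\chi(\xi)$ be the expectation of $\exp(\sum_a\xi_ac_a)$ in $\gamma$, where the $c_a$ are the Majorana operators and the $\xi_a$ are Grassmann variables. This is an even polynomial with constant term one. Invariance of the marginal on the first copy gives
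$$\chi(\xi)=\prod_j\chi(O_{1j}\xi)=\chi(\xi/2)^4.$$
The part of $\log\chi$ of degree $2k$ therefore equals $4^{1-k}$ times itself. Hence $\log\chi$ is quadratic. ∎

**Theorem 7.** *Let $\rho_{AB}$ and $\sigma_{AC}$ be Gaussian states of finitely many bosonic modes, or of finitely many fermionic modes. Then a Gaussian channel attains $F(\rho\|\sigma)$. If $F(\rho\|\sigma)>0$, the certificate $(Y,Z)$ for Gaussian purifications consists of Gaussian states.*

*Proof.* We may assume $f>0$, so that the pair is admissible by (G1). Abbreviate $\mathcal R=\mathcal R_{\rho,\sigma}$. For fermions, all references to Sections II and III are understood through Lemma 5.

By Theorem 4(c), the pair $(\rho^{\otimes4},\sigma^{\otimes4})$ has dual state $Y^{\otimes4}$ and selected channel $\mathcal R^{\otimes4}$. By Lemma 6, this pair is fixed by the local unitaries $W_A$, $W_B$ and $W_C$. Theorem 4(b) gives

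$$W_CY^{\otimes4}W_C^\dagger=Y^{\otimes4},\qquad \mathcal R^{\otimes4}\big(W_C\,\cdot\,W_C^\dagger\big)=W_B\,\mathcal R^{\otimes4}(\cdot)\,W_B^\dagger.\tag{14}$$

The first identity shows that $Y$ is Gaussian. Choose a Gaussian purification $\theta_{CC'}$, and put $\tau:=\mathcal R(\theta)$. The state $\theta^{\otimes4}$ is invariant under $W_C\otimes W_{C'}$. By the second identity, $\tau^{\otimes4}$ is then invariant under $W_B\otimes W_{C'}$. So $\tau$ is Gaussian too.

A Gaussian purification of $\tau$ also purifies $\tau_{C'}=\theta_{C'}$. By (G2), there is a Gaussian channel $\Gamma_{C\to B}$ with $\Gamma(\theta)=\tau$. It is optimal by Lemma 2(i).

Finally, (5) and (6) are symmetric under the exchange $(\psi,C,B)\leftrightarrow(\phi,R,D)$. Thus $Z$ is the state $Y$ of the Gaussian pair $(\psi_{AD},\phi_{AR})$, and so it is Gaussian. ∎

In particular, the best recovery map in the Fawzi–Renner bound can be taken Gaussian for every Gaussian $\rho_{ABC}$.

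Pure targets lead to the conditional min-entropy [19],
$$2^{-H_{\min}(A|C)_\sigma}=\inf\{\operatorname{tr}X:\ \sigma_{AC}\le1_A\otimes X_C\}.$$
It was remarked in [1] that little is known about its optimizer beyond the product property.

**Corollary 8.** *For Gaussian $\sigma_{AC}$, the optimal $X_C$ exists, is unique, and is proportional to a Gaussian state.*

*Proof.* Let $N_A$ be the particle number of $A$. For bosons, choose $\beta>0$ so small that $\operatorname{tr}[\sigma e^{\beta N_A}]<\infty$. For fermions, take $\beta=0$. Let $B$ be a copy of $A$, and define
$$\phi_{AB}\propto e^{-\beta N_A/2}\,\Omega_{AB},\qquad\tilde\sigma_{AC}\propto e^{\beta N_A/2}\sigma_{AC}\,e^{\beta N_A/2}.$$
The first is a product of two-mode squeezed states or of fermionic Bell pairs. The second is Gaussian by Lemma 6, since $W_A$ preserves the particle number.

For the pair $(\phi,\tilde\sigma)$, the system $R$ is trivial and the two exponentials cancel in the overlap. Put $v:=K^\dagger\Omega_{AB}$ for finite-rank $K$. After optimizing over $L$, condition (6) becomes
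$$\kappa\langle v|\sigma|v\rangle\le\lambda^2\langle v|1_A\otimes Y|v\rangle,$$
where $\kappa>0$ comes from the normalizations. These vectors $v$ are dense (in each parity sector, for fermions). So (6) is equivalent to $\kappa\sigma\le\lambda^2\,1_A\otimes Y$. The claim follows from Lemma 1, Lemma 2(ii) and Theorem 7. ∎

## V. The Fidelity of Recovery without Exponentially Large SDPs

For fermionic Gaussian states, Theorem 7 allows us to restrict (11) to a manifold of polynomial dimension. The restricted problem is geodesically convex. We work in exact arithmetic and count operations on matrices of size $O(n)$, including spectral decompositions and elementary functions.

**Proposition 9.** *Let $\rho_{AB}$ and $\sigma_{AC}$ be fermionic Gaussian states of at most $n$ modes each, given by their covariance matrices, and let $0<\varepsilon<1$. A number between $F(\rho\|\sigma)$ and $e^\varepsilon F(\rho\|\sigma)$ can be computed with $\mathrm{poly}(n,1/\varepsilon)$ such operations.*

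We use two published tools. First, call an operator $S$ Gaussian if $S\Omega$ is proportional to a pure Gaussian state, where $\Omega$ is chosen Gaussian. Represent $S$ by the covariance matrix and the norm of $S\Omega$. Adjoints, products and tensor products of Gaussian operators are Gaussian, and their representations can be computed by matrix operations of the above kind [20].

Second, consider a Hadamard manifold with sectional curvature in $[-1,0]$, and a geodesically convex $\ell$-Lipschitz function on a ball of diameter $\Delta$. In $m$ steps, projected subgradient descent finds a point whose value is within $\ell\Delta\sqrt{(1+\Delta)/m}$ of the minimum on the ball [21].

*Proof.* With Gaussian purifications, the operator $T$ in (11) is Gaussian. If $T=0$, we output zero. Otherwise let $g(Y,Z)$ be the logarithm of the objective in (11). It is unchanged when $Y$ or $Z$ is rescaled.

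Up to scale, an invertible Gaussian state has the form $e^{\hat h}$, where $\hat h=\frac i4\sum_{ab}h_{ab}c_ac_b$ and $h$ is real antisymmetric. The map $e^{\hat h}\mapsto e^{ih}$ identifies these operators with the positive definite complex orthogonal matrices. The latter form a totally geodesic submanifold of the positive definite matrices with the affine-invariant metric. Hence the Gaussian pairs $(Y,Z)$ form a Hadamard manifold with curvature in $[-1,0]$. Its geodesics are
$$Y_t=Y^{1/2}e^{t\hat h}Y^{1/2},\qquad Z_t=Z^{1/2}e^{t\hat k}Z^{1/2},$$
with squared speed $\|h\|_2^2+\|k\|_2^2$.

Writing $N:=Z^{-1/2}TY^{-1/2}$, we have

$$g(Y_t,Z_t)=\log\operatorname{tr}[Ye^{t\hat h}]+\log\operatorname{tr}[Ze^{t\hat k}]+2\log\big\|e^{-t\hat k/2}Ne^{-t\hat h/2}\big\|.\tag{15}$$

The first two terms are convex in $t$ by Hölder's inequality, and the third by the three-lines theorem. The slope is at most $2\|\hat h\|+2\|\hat k\|$ in absolute value. Since $\|\hat h\|=\|h\|_1/4$, the function $g$ is $O(\sqrt n)$-Lipschitz.

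The operator $N^\dagger N$ is proportional to a Gaussian state. Its normal form gives $\|N\|$ and a Gaussian unit eigenvector $u$ for the largest eigenvalue. Put $v:=Nu/\|N\|$. The norm in (15) is at least the modulus of the matrix element between $v$ and $u$, with equality at $t=0$. Therefore
$$(h,k)\mapsto\frac{\operatorname{tr}[Y\hat h]}{\operatorname{tr}Y}-\langle u|\hat h|u\rangle+\frac{\operatorname{tr}[Z\hat k]}{\operatorname{tr}Z}-\langle v|\hat k|v\rangle$$
is a subgradient. It can be read off from covariance matrices.

It remains to bound the search radius. The certificate $(Y,Z)$ is Gaussian by Theorem 7, and it stays Gaussian when moved across $\Omega$. Mix each of its normal modes with weight $\delta$ of the maximally mixed one-mode state. The resulting Gaussian states dominate $(1-\delta)^{O(n)}Y$ and $(1-\delta)^{O(n)}Z$. By (6), a suitable $\delta=\Theta(\varepsilon/n)$ gives a point with $g\le\log F(\rho\|\sigma)+\varepsilon/2$.

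The matrices $h$ and $k$ describing this point have operator norm at most $\log(2/\delta)$. So it lies within distance $O(\sqrt n\log(2n/\varepsilon))$ of the identity. Projection onto this ball is a rescaling of $(h,k)$. Subgradient descent reaches accuracy $\varepsilon/2$ on the ball in $O(n^{5/2}\varepsilon^{-2}\log^3(2n/\varepsilon))$ steps. Since $g\ge\log F(\rho\|\sigma)$ everywhere by (11), we output $e^g$ at the point found. ∎

For stabilizer states the certificate is explicit. By a stabilizer state we mean the normalized projector onto a qubit stabilizer code. A Clifford channel appends qubits in the state $|0\rangle$, applies a Clifford unitary, and discards qubits.

Choose stabilizer purifications $\phi$ and $\psi$. The entries of $T$,
$$t_{bcdr}=\sum_a\bar\phi_{abr}\psi_{acd},$$
are a contraction of stabilizer tensors. They therefore form a multiple of a stabilizer vector on $BCDR$, with $\|t\|^2=\operatorname{tr}[\rho_A\sigma_A]$. Let $r_X$ be its Schmidt rank between $X$ and the other systems. All these numbers can be found by linear algebra over $\mathbb F_2$.

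**Proposition 10.** *For qubit stabilizer states with $\operatorname{tr}[\rho_A\sigma_A]>0$,*

$$F(\rho\|\sigma)=\operatorname{tr}[\rho_A\sigma_A]\,\frac{r_C\,r_R}{r_{BC}},\tag{16}$$

*and a Clifford channel attains this value.*

*Proof.* The states $\tau_{BC'}:=T^\dagger T/\|t\|^2$ and $\tau'_{DR'}:=TT^\dagger/\|t\|^2$ are stabilizer states of rank $r_{BC}$. Hence $M:=\sqrt{r_{BC}}\,T/\|t\|$ is a partial isometry with $M\tau M^\dagger=\tau'$.

The marginals $\tau_{C'}$ and $\tau'_{R'}$ are normalized projectors of ranks $r_C$ and $r_R$. Set $\theta:=\sqrt{\tau_{C'}}\,\Omega$ and $\zeta:=\sqrt{\tau'_{R'}}\,\Omega$. Then (7) holds with $\lambda^2$ equal to the right-hand side of (16). So $f\le\lambda$.

The analogue of (G2) holds for stabilizer purifications and Clifford unitaries [22]. It gives a Clifford channel with $\Gamma(\theta)=\tau$. If $U$ is its Stinespring isometry, then $MU\theta$ purifies $\tau'_{R'}=\zeta_{R'}$. It therefore equals $V\zeta$ for some contraction $V$, and (7) gives $\langle V\phi|U\psi\rangle=\lambda$. ∎

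## VI. Conclusion

For admissible pairs, the multiplicativity of the FoR extends from the optimal value to a covariant choice of optimal channel (Theorem 4). This choice inherits every local symmetry of every tensor power of the states. For Gaussian states of finitely many modes, it follows that no non-Gaussian channel achieves a higher fidelity than the best Gaussian one (Theorem 7).

Several questions remain. We have no general closed formula for $\mathcal R_{\rho,\sigma}$, and we do not know which additional axioms would single it out. For bosons, (4) reduces the FoR to a finite-dimensional optimization, but we have not proved a running-time bound for it. For fermions, it would be useful to analyze the bit complexity of Proposition 9 and to improve its dependence on $\varepsilon$. Finally, one can ask whether the multiplicative Rényi conditional mutual informations of [13] also have Gaussian optimizers.
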